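\documentclass[11pt, a4paper]{amsart}
\usepackage{amssymb, amsmath, amsthm, hyperref}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}

\newtheorem{thm}{Theorem}[section]
\numberwithin{equation}{section}

\begin{document}

\title{A short proof of the robot rendezvous theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This note gives a short, self-contained proof of the theorem of Paunonen and Seifert on the \emph{robot rendezvous problem}. For a bounded sequence $x_0$ of initial positions, the theorem says that the robots converge uniformly if and only if the Ces\`aro means of the translates of $x_0$ do, and that the rate $O(n^{-1})$ for these means implies the rate $O(t^{-1/2})$ for the robots. By cutting the Poisson distribution into horizontal slices, we write the position of each robot as a weighted mean of centroids of consecutive initial positions. A single inequality then yields both convergence and the rate, the latter in a sharp form, and the converse follows from a telescoping sum. No ergodic theorem is needed. We also recover the corresponding result for the two-sided variant of the problem.
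\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Imagine a doubly infinite chain of robots in the complex plane, each of which pursues its predecessor. If $x_k(t)$ denotes the position of robot $k$ at time $t$, the law of pursuit is
\begin{equation}\label{eq:sys}
\dot{x}_k(t)=x_{k-1}(t)-x_k(t),\quad k\in\ZZ,\;t\ge0.
\end{equation}
The \emph{robot rendezvous problem} asks for which bounded sequences of initial positions the robots approach a common point as $t\to\infty$, uniformly in $k$, and how quickly they do so.

Finitely many robots pursuing one another in a cycle always gather at their centroid. Feintuch and Francis \cite{FF12,FF12b} related the infinite problem to Borel summability and showed that an infinite chain need not converge at all. The complete answer is due to Paunonen and Seifert \cite{PS15,PS16}. Uniform convergence takes place exactly when the centroids of $n$ consecutive initial positions tend to a common limit as $n\to\infty$, uniformly along the chain. If they do so at the rate $O(n^{-1})$, then the robots converge at the rate $O(t^{-1/2})$.

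The first proof, in \cite{PS15}, goes through a general theory of infinite systems. The shorter one in \cite{PS16} is built around the range of the generator of \eqref{eq:sys}. It obtains the characterisation from a decay theorem \cite[Theorem~3]{FF12} and the mean ergodic theorems for semigroups \cite{ABHN11} and for single operators \cite{Kre85}. For the rate it uses in addition a theorem of Lin and Sine \cite{LS83}, which identifies the range, and a theorem of Dungey \cite{Dun08} on power-bounded operators. The purpose of this note is to give a proof which needs none of these five results and makes no use of the range or its closure.

The idea is as follows. Each $x_k(t)$ is an average of initial positions with Poisson weights. These weights first rise and then fall, so every horizontal slice of their histogram is an interval. Hence $x_k(t)$ is an average of the very centroids which are assumed to converge, and both convergence and its rate follow from the triangle inequality. Slicing of this kind is classical. It underlies Khintchine's description of unimodal distributions as mixtures of uniform ones (see \cite{DJ88}), and the domination of approximate identities by the maximal function (see \cite[Chapter~III]{Ste70}). We are not aware of an earlier application to the present problem. Other debts are recorded after the proofs.

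The paper is arranged as follows. In Section~\ref{sec:good} we prove the characterisation, and in Section~\ref{sec:quant} we read off the rate and show that it is optimal. Section~\ref{sec:symm} deals with robots which respond to both of their neighbours. Theorems~\ref{thm:good}, \ref{thm:quant} and~\ref{thm:symm} contain the theorems bearing the same numbers in \cite{PS16}. We end in Section~\ref{sec:ext} with some further consequences of the argument.

\section{Identifying the `good' initial constellations}\label{sec:good}

We first fix some notation. We write $\|\cdot\|$ for the supremum norm on the space $\ell^\infty(\ZZ)$ of bounded complex sequences, and we identify $c\in\CC$ with the corresponding constant sequence. Let $S(x_k)=(x_{k-1})$ be the right shift, and let $M_n=\frac1n\sum_{j=1}^nS^j$ for $n\ge1$. Given an initial constellation $x_0=(x_k(0))\in\ell^\infty(\ZZ)$, the solution of \eqref{eq:sys} in $\ell^\infty(\ZZ)$ is
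$$x(t)=e^{t(S-I)}x_0=\sum_{j=0}^\infty p_jS^jx_0,\quad\text{where}\quad p_j=p_j(t)=e^{-t}\frac{t^j}{j!}.$$
The Poisson weights $p_j$ form a probability distribution with mean and variance $t$. In particular, $\|x(t)\|\le\|x_0\|$ for all $t\ge0$. We denote the largest weight by $\mu=\mu(t)$.

Following \cite{PS16}, we call $x_0$ \emph{good} if there is a sequence $z=(z_k)$, necessarily bounded, such that $x_k(t)\to z_k$ as $t\to\infty$ uniformly in $k\in\ZZ$.

\begin{thm}[Paunonen and Seifert]\label{thm:good}
Let $x_0\in\ell^\infty(\ZZ)$. Then $x_0$ is good for \eqref{eq:sys} if and only if, for some $c\in\CC$,
\begin{equation}\label{eq:ces}
\|M_nx_0-c\|=\sup_{k\in\ZZ}\bigg|\frac1n\sum_{j=1}^nx_{k-j}(0)-c\bigg|\to0,\quad n\to\infty.
\end{equation}
In that case $\|x(t)-c\|\to0$ as $t\to\infty$.
\end{thm}

\begin{proof}
Let $t>0$ and put $p_{-1}=0$. Since $p_j-p_{j-1}=(1-j/t)p_j$ for $j\ge0$, the weights rise from $0$ to $\mu$ and then fall back to $0$. By the Cauchy--Schwarz inequality,
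\begin{equation}\label{eq:peak}
2\mu=\sum_{j=0}^\infty|p_j-p_{j-1}|=\frac1t\sum_{j=0}^\infty|j-t|\,p_j\le\frac1{\sqrt t}.
\end{equation}
Moreover, for $0<h<\mu$ the slice $J_h=\{j\ge0:p_j>h\}$ is a finite set of \emph{consecutive} integers.

Suppose that \eqref{eq:ces} holds, and let $y=x_0-c$ and $\varepsilon>0$. Then there exists $C\ge0$ such that
\begin{equation}\label{eq:block}
\bigg|\sum_{j=1}^ny_{k-j}\bigg|\le\varepsilon n+C,\quad k\in\ZZ,\;n\ge1,
\end{equation}
because the bound $\varepsilon n$ holds for all $n$ beyond some $N$, and $C=N\|y\|$ covers the remaining $n$. As $j\in J_h$ precisely when $h<p_j$, Fubini's theorem gives
\begin{equation}\label{eq:slice}
x_k(t)-c=\sum_{j=0}^\infty p_jy_{k-j}=\int_0^\mu\sum_{j\in J_h}y_{k-j}\,\dd h,\quad k\in\ZZ,
\end{equation}
and likewise $\int_0^\mu|J_h|\,\dd h=\sum_jp_j=1$. Applying \eqref{eq:block} to each slice, we obtain
\begin{equation}\label{eq:main}
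\|x(t)-c\|\le\int_0^\mu\big(\varepsilon|J_h|+C\big)\,\dd h=\varepsilon+C\mu\le\varepsilon+\frac{C}{2\sqrt t}.
\end{equation}
Since $\varepsilon$ was arbitrary, $\|x(t)-c\|\to0$ as $t\to\infty$.

Conversely, suppose that $x(t)\to z$ in $\ell^\infty(\ZZ)$. Letting $t\to\infty$ in the identity $x(t+1)-x(t)=\int_t^{t+1}(S-I)x(s)\,\dd s$ gives $Sz=z$, so $z$ is a constant $c$. The derivative of $M_nx(t)$ telescopes to $\frac1n(S^{n+1}-S)x(t)$, which has norm at most $2\|x_0\|/n$. Since $M_n$ is a contraction fixing $c$, it follows that
\begin{equation}\label{eq:conv}
\|M_nx_0-c\|\le\|x(t)-c\|+\frac{2t}{n}\|x_0\|,\quad n\ge1,\;t\ge0.
\end{equation}
Letting first $n\to\infty$ and then $t\to\infty$ proves \eqref{eq:ces}.
\end{proof}

Both steps in \eqref{eq:peak} are known. Feintuch and Francis use the rise and fall of the weights to compute their total variation in the proof of \cite[Theorem~3]{FF12}, and the estimate by the variance is the one in Chernoff's $\sqrt n$-lemma \cite{Che68}. Condition \eqref{eq:ces} is the two-sided form of \emph{almost convergence}, introduced by Lorentz \cite{Lor48}. He showed that a regular matrix method sums every almost convergent sequence if and only if the total variation of its rows tends to zero. The sufficiency of \eqref{eq:ces} may therefore be seen as a version of his result for Borel's method, uniform in $k$. The advantage of \eqref{eq:slice} is that it is exact, so that no further argument is needed for the rate.

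\section{The rate of convergence}\label{sec:quant}

The next result is \cite[Theorem~3.1]{PS16} with an explicit bound, valid at all positive times.

\begin{thm}\label{thm:quant}
Let $x_0\in\ell^\infty(\ZZ)$ and $c\in\CC$, and suppose that $\|M_nx_0-c\|=O(n^{-1})$ as $n\to\infty$, so that $C=\sup_{n\ge1}n\|M_nx_0-c\|$ is finite. Then the solution of \eqref{eq:sys} satisfies
\begin{equation}\label{eq:rate}
\sup_{k\in\ZZ}|x_k(t)-c|\le C\mu(t)\le\frac{C}{2\sqrt t},\quad t>0.
\end{equation}
\end{thm}

\begin{proof}
The estimate \eqref{eq:block}, and therefore \eqref{eq:main}, holds with $\varepsilon=0$.
\end{proof}

The first inequality in \eqref{eq:rate} is sharp for every $t>0$. Indeed, suppose as in the proof of \cite[Lemma~2]{FF12} that one robot starts at $1$ and all the others at $0$. Then $c=0$, $C=1$ and $\|x(t)\|=\mu(t)$. By Chebyshev's inequality the integers $j$ with $|j-t|<2\sqrt t$ carry total weight at least $3/4$. There are at most $4\sqrt t+1$ of them, so $\mu(t)\ge3/(16\sqrt t+4)$. This recovers the fact, established in \cite{PS15}, that the rate $t^{-1/2}$ cannot be improved under the hypothesis of Theorem~\ref{thm:quant}.

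\section{The symmetric problem}\label{sec:symm}

In the two-sided variant studied in \cite{FF12,PS16} each robot heads for the midpoint of its two neighbours, so that
\begin{equation}\label{eq:symm}
\dot{x}_k(t)=\frac12\big(x_{k-1}(t)+x_{k+1}(t)\big)-x_k(t),\quad k\in\ZZ,\;t\ge0.
\end{equation}
The role of $S$ is now played by the contraction $P=\frac12(S+S^{-1})$, and the solution is $x(t)=e^{t(P-I)}x_0=\sum_{j\ge0}p_jP^jx_0$. Good constellations are defined as before. The proof of the following result in \cite{PS16} relies on resolvent estimates and analytic semigroups, but the estimates of Section~\ref{sec:good} are enough.

\begin{thm}[Paunonen and Seifert]\label{thm:symm}
Let $x_0\in\ell^\infty(\ZZ)$. Then $x_0$ is good for \eqref{eq:symm} if and only if, for some $c\in\CC$,
\begin{equation}\label{eq:ces_symm}
\sup_{k\in\ZZ}\bigg|\frac1n\sum_{j=1}^n\frac1{2^j}\sum_{\ell=0}^j\binom j\ell x_{k-j+2\ell}(0)-c\bigg|\to0,\quad n\to\infty.
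\end{equation}
In that case $\|x(t)-c\|\to0$ as $t\to\infty$. If the supremum in \eqref{eq:ces_symm} is $O(n^{-1})$ as $n\to\infty$, then $\|x(t)-c\|=O(t^{-1})$ as $t\to\infty$.
\end{thm}

\begin{proof}
Let $A_n=\frac1n\sum_{j=1}^nP^j$. By the binomial theorem, the supremum in \eqref{eq:ces_symm} equals $\|A_nx_0-c\|$. The sequences fixed by $P$ are the arithmetic progressions, and the bounded ones are the constants. Thus the last paragraph of the proof of Theorem~\ref{thm:good}, with $P$ and $A_n$ in place of $S$ and $M_n$, shows that every good constellation satisfies \eqref{eq:ces_symm}.

Now assume \eqref{eq:ces_symm}, and let $y=x_0-c$ and $s_n=\sum_{j=0}^{n-1}P^jy$. Then $\|s_n\|\le n\|A_ny\|+2\|y\|$, so for each $\varepsilon>0$ there exists $C\ge0$ such that
$$\bigg\|\sum_{j=m}^{m+n-1}P^jy\bigg\|=\|P^ms_n\|\le\|s_n\|\le\varepsilon n+C,\quad m\ge0,\;n\ge1.$$
Using \eqref{eq:slice} with $(P^jy)_k$ in place of $y_{k-j}$ we obtain \eqref{eq:main} once more, and hence $\|x(t)-c\|\to0$.

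Finally, suppose that $\|A_ny\|=O(n^{-1})$, so that $K=\sup_{n\ge1}\|s_n\|$ is finite, and let $t>0$. By \eqref{eq:peak} the two operators
$$D_\pm(t)=(I-S^{\pm1})e^{t(S^{\pm1}-I)}=\sum_{j=0}^\infty(p_j-p_{j-1})S^{\pm j}$$
have norm at most $t^{-1/2}$. Since $I-P=\frac12(I-S)(I-S^{-1})$, we have
$$\big\|e^{t(P-I)}(I-P)\big\|=\tfrac12\|D_+(t/2)D_-(t/2)\|\le t^{-1}.$$
Averaging the identities $y=P^jy+(I-P)s_j$ over $1\le j\le n$ and applying the contraction $e^{t(P-I)}$ therefore gives $\|x(t)-c\|\le\|A_ny\|+K/t$. It remains to let $n\to\infty$.
\end{proof}

The factorisation of $e^{t(P-I)}$ into two one-sided semigroups and the description of the fixed points of $P$ already appear in the proof of \cite[Theorem~4]{FF12}. There the generator is treated as a sum of two differences. Writing it as a product is what gives the rate $t^{-1}$. The averaging in the last step is a standard device of ergodic theory.

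\section{Further consequences}\label{sec:ext}

We close with three by-products of Section~\ref{sec:good}, all concerning \eqref{eq:sys}. First, the argument says something about constellations which are not good. Let $x_0\in\ell^\infty(\ZZ)$ and $c\in\CC$ be arbitrary, and put $L=\limsup_{n\to\infty}\|M_nx_0-c\|$. Then \eqref{eq:conv} is still valid, and \eqref{eq:block} holds with a suitable $C$ for every $\varepsilon>L$. Together with \eqref{eq:main} this shows that $\|x(t)-c\|\to L$ as $t\to\infty$.

Secondly, the same slices give intermediate rates. Suppose that $0<\alpha<1$ and that $\|M_nx_0-c\|\le Kn^{-\alpha}$ for all $n\ge1$. Then \eqref{eq:slice}, H\"older's inequality and \eqref{eq:peak} yield
$$\|x(t)-c\|\le K\int_0^\mu|J_h|^{1-\alpha}\,\dd h\le K\mu^\alpha\le K(4t)^{-\alpha/2},\quad t>0.$$

Thirdly, if $x_0\in\ell^q(\ZZ)$ with $1\le q<\infty$, we may take $\ell^q$-norms over $k$ in \eqref{eq:block} and \eqref{eq:slice} and use Minkowski's inequality. Theorems~\ref{thm:good} and~\ref{thm:quant} then hold with $c=0$ and with the $\ell^q$-norm in place of the supremum norm throughout, in agreement with \cite[Theorem~6.1]{PS15}. The method does depend on having scalar weights which rise and then fall, and we make no claim about the matrix-valued platoon models also covered in \cite{PS15}.

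\end{document}
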